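# AN IMPOSSIBILITY THEOREM FOR STOCHASTIC APPROXIMATION WITH BOUNDED NONDERIVATIVE SAMPLING RULES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic approximation with Gupal's gradient estimates finds Clarke stationary points of every coercive Lipschitz function $f$ from its values alone. Such estimates are often made bounded by ranking, normalizing or clipping. We consider an arbitrary fixed, memoryless rule that forms a direction from difference quotients at a fixed number of continuously distributed points, responds to a linear function, and meets mild regularity conditions. We prove that if the rule is bounded, or merely sublinear in the quotients, then for all preset gains satisfying the classical conditions there is a coercive Lipschitz $f$ on which the $f$-values tend to $+\infty$. This happens with exact evaluations, and with probability arbitrarily close to 1 from suitable starting points. The growth condition is sharp. We also give a convergent nonlinear rule of linear growth, which can be tuned to tolerate i.i.d. additive noise with any finite positive moment.

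**Key words.** nonsmooth optimization, stochastic approximation, averaged functions, evolution strategies, comparison oracle, Ramsey theory

**AMS subject classifications.** 65K10, 90C26, 90C56, 62L20

## 1. Introduction.

Gupal's estimator [Gup77] uses $2n$ values of a Lipschitz function $f:\mathbb R^n\to\mathbb R$ to give an unbiased estimate of the gradient of a Steklov average of $f$. That average serves as a Lyapunov function for *stochastic approximation* (SA), so no line search is needed. The same principle underlies recent complexity bounds for nonderivative nonsmooth optimization [LZJ22, KoS24].

These estimators are linear in the $f$-values, whereas many directions in actual use are not. Kiwiel's nonderivative gradient sampling algorithm [Kiw10] normalizes the shortest vector in the convex hull of several Gupal estimates, and then performs a line search. Evolution strategies replace values by ranks [WSG14, SHC17]. Other methods use standardized values [MGR18], signs [LCCH19], exponential weights [WAT17] or clipping [LiL26]. These devices bound the direction, which removes its dependence on the units of $f$ or protects it from outliers.

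This paper asks whether some bounded rule, however ingenious, can do what Gupal's estimator does without a line search. For rules that use a fixed number of continuously distributed sample points and satisfy Assumption 2.2, the answer is no. For each such rule and each choice of gains satisfying (2.3), there is a coercive Lipschitz function on which the iterates go *uphill* forever, with high probability from suitable starting points (Theorem 3.6). The same holds for rules of sublinear growth, while Gupal's estimator has linear growth. In particular, every rule in our class that uses only comparisons, or is merely independent of the units of $f$, has this defect.

The closest negative results that we know concern particular first-order methods. Normalized [HLS15], sign [KRSJ19] and clipped [KHS23] stochastic gradient methods can fail when the oracle noise is skewed. Our oracle is exact, and the rule is arbitrary within the class above. On the positive side, the flow of an evolution strategy with truncation selection improves a quantile of $f$ when the population is infinite [OAAH17]. Our theorem shows that, with preset gains, no fixed finite population prevents unlimited ascent.

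The idea resembles Shepard's endlessly rising scale [She64]. We finely interleave several affine layers, all sloping down to the right. From time to time one layer is slowly faded out and a much higher copy is faded in. A linear estimator weighs this exchange by the height of the jump. A sublinear one undervalues it and keeps following the slope. The difficulty is that an arbitrary rule may respond to a mixture of layers in any way, and may stop during an exchange. We use the theorems of Ramsey and Gallai to find a periodic sequence of exchanges during which it never stops.

Our counterexamples depend on the rule and the gains, and their constants may be enormous. The theorem does not cover line searches, memory between iterations, growing sample sizes or clipping thresholds, or rules that evaluate $f$ at the current iterate. It makes no claim about cluster points of bounded runs.

Section 2 states the algorithm and our assumptions. Section 3 proves the impossibility theorem. Section 4 treats rules of linear growth, both convergent and divergent, and the role of the sampling assumption.

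## 2. The SA algorithm.

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, $B(x,\epsilon)$ for a closed ball and $\mathbf 1$ for a vector of ones. "Lipschitz" means globally Lipschitz. The Clarke subdifferential [Cla83] is denoted by $\bar\partial f$, and $\bar\partial_\epsilon f(x):=\operatorname{co}\bar\partial f(B(x,\epsilon))$. A point $x$ is *stationary* if $0\in\bar\partial f(x)$.

Let $\mathbb B:=[-1/2,1/2]^n$. The Steklov average of $f$ is $f_\alpha(x):=\int_{\mathbb B}f(x+\alpha y)\,dy$. Let $\zeta^1,\dots,\zeta^n$ be independent and uniform on $\mathbb B$, and let $\zeta^{i\pm}$ be $\zeta^i$ with its $i$th coordinate reset to $\pm1/2$. Gupal's estimator $\gamma$ has components

$$\gamma_i:=\big[f(x+\alpha\zeta^{i+})-f(x+\alpha\zeta^{i-})\big]/\alpha. \tag{2.1}$$

For Lipschitz $f$, the function $f_\alpha$ is continuously differentiable and $\mathbb E\gamma=\nabla f_\alpha(x)$ [Gup77], [ENW95, Prop. 3.11].

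A general *rule* consists of a complete probability space $\Omega$, random vectors $Y_1,\dots,Y_N:\Omega\to\mathbb R^n$, which may be dependent, and a jointly measurable map $\Phi:\Omega\times\mathbb R^N\to\mathbb R^n$. Its output at $x$ for the radius $\alpha$ is

$$G(x,\alpha,\omega):=\Phi\big(\omega,\ f(x+\alpha Y_1)/\alpha,\dots,f(x+\alpha Y_N)/\alpha\big). \tag{2.2}$$

We use positive deterministic *gains* $\rho_k,\alpha_k$ that obey conditions of the type used by Kiefer and Wolfowitz [KiW52] and Gupal:

$$\alpha_{k+1}\le\alpha_k,\qquad \sum_k\rho_k=\infty,\qquad \sum_k(\rho_k/\alpha_k)^2<\infty,\qquad \frac{\alpha_k-\alpha_{k+1}}{\rho_k}\to0. \tag{2.3}$$

For example, one may take $\rho_k=k^{-a}$ and $\alpha_k=k^{-b}$ with $b\ge0$ and $b+1/2<a\le1$. Put $\tau_k:=\sum_{i<k}\rho_i$.

**ALGORITHM 2.1** (SA algorithm).

*Step 0* (initialization). Choose a rule, gains satisfying (2.3) and $x^1\in\mathbb R^n$. Set $k:=1$.

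*Step 1* (sampling). Draw $\omega^k\in\Omega$ independently of the past and compute $G^k:=G(x^k,\alpha_k,\omega^k)$.

*Step 2* (updating). Set $x^{k+1}:=x^k-\rho_kG^k$, replace $k$ by $k+1$ and return to Step 1.

We call a rule *regular* if it satisfies the following conditions.

**ASSUMPTION 2.2.**

(i) For each $\omega$, the map $\Phi(\omega,\cdot)$ is continuous at Lebesgue almost every point, and $\Phi(\omega,v+c\mathbf 1)=\Phi(\omega,v)$ for all $v\in\mathbb R^N$, $c\in\mathbb R$.

(ii) There is a random variable $Z\ge1+\max_j|Y_j|$ with $\mathbb EZ^4<\infty$ such that, for all $v,v'$,
$$|\Phi(\omega,0)|\le Z,\qquad |\Phi(\omega,v)-\Phi(\omega,v')|\le Z\,(1+|v-v'|_\infty).$$

(iii) There is a unit vector $u$ such that each $t_j:=\langle u,Y_j\rangle$ has a density and $t_1,\dots,t_N$ are almost surely distinct. Moreover, $\Phi(\omega,\cdot)$ is almost surely continuous at $t:=(t_1,\dots,t_N)$, and $\mathbb E\langle u,\Phi(\omega,t)\rangle\ne0$.

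By (i), the rule sees only difference quotients. Condition (ii) admits both bounded and Lipschitz maps. The last part of (iii) asks only that the rule respond to the single linear function $\langle u,\cdot\rangle$. If $f$ is $L$-Lipschitz, then subtracting $f(x)/\alpha$ from the arguments in (2.2) gives

$$|G(x,\alpha,\omega)|\le(2+L)Z^2. \tag{2.4}$$

A regular rule is *sublinear* if, for some nondecreasing $\sigma:\mathbb R_+\to\mathbb R_+$ with $\sigma(r)/r\to0$ as $r\to\infty$,

$$|\Phi(\omega,v)|\le Z\,\sigma(|v|_\infty)\quad\text{for all }\omega,v. \tag{2.5}$$

It is *bounded* if $\sigma$ can be taken constant.

*Example* 2.3. The following rules are regular and bounded, with the convention $0/0:=0$.

(a) Let $Y_1,\dots,Y_N$ be independent standard Gaussian vectors, $N\ge2$, and let $\Phi:=\sum_jb_j(v)Y_j$. Here $b_j(v)$ may be a nondecreasing nonconstant function of the rank of $v_j$, or the standardized value of $v_j$, or $-e^{-v_j}/\sum_le^{-v_l}$. In each case $\sum_jb_j(t)$ is almost surely constant and the $b_j(t)$ are ordered like the $t_j$. Hence $\mathbb E\sum_jb_j(t)t_j>0$ by Chebyshev's sum inequality.

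(b) For $n\ge2$, average finitely many independent Gupal estimates. Then normalize the result, clip it at a fixed threshold, or take the signs of its coordinates.

(c) For $n\ge2$, take the normalized least-norm element of the convex hull of finitely many independent Gupal estimates, with base points uniform in a ball about $x$ whose radius is a fixed multiple of $\alpha$. Then $-G$ is the search direction of [Kiw10].

In (b) and (c) the map $\Phi(\omega,\cdot)$ is semialgebraic, hence continuous almost everywhere. Any $u$ without zero coordinates satisfies (iii), since every Gupal estimate of $\langle u,\cdot\rangle$ equals $u$.

**DEFINITION 2.4.** A rule *climbs* if for all gains satisfying (2.3) there is a Lipschitz function $f$ with $\liminf_{|x|\to\infty}f(x)/|x|>0$ that has the following property. For every $\eta\in(0,1)$ there is a ball of radius 1 such that, for each $x^1$ in this ball, Algorithm 2.1 satisfies
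$$\mathbb P\Big(\liminf_{k\to\infty}f(x^k)/\tau_k>0\Big)\ge1-\eta .$$

Since $\tau_k\to\infty$, this event implies $f(x^k)\to+\infty$.

## 3. Divergence analysis.

We begin with two lemmas on polynomials. The variables will be the proportions of our layers, and the polynomial will be the mean response of the rule.

Let $\Delta_M$ be the unit simplex in $\mathbb R^M$, with vertices $e_i$, and let $\Delta_M':=\{w\in\Delta_M:\max_iw_i\le1/2\}$. For a polynomial $p$ on $\mathbb R^M$, put
$$w^{i,s}:=w-sw_ie_i,\qquad \operatorname{mar}(p,w):=\min\{|p(w^{i,s})|:1\le i\le M,\ 0\le s\le1\}.$$
A positive margin means that any one coordinate of $w$ can be lowered to zero without $p$ vanishing.

A *composition* of $N$ is a tuple $\kappa=(\kappa_1,\dots,\kappa_r)$ of positive integers with sum $N$. A vector $c=(c_\kappa)$ indexed by compositions defines, in any number of variables, the quasisymmetric form
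$$p_c(w):=\sum_\kappa c_\kappa\sum_{i_1<\dots<i_r}w_{i_1}^{\kappa_1}\cdots w_{i_r}^{\kappa_r}.$$

**LEMMA 3.1.** *If $c\ne0$, there are $M$ and $w\in\Delta_M'$ with $\operatorname{mar}(p_c,w)>0$.*

*Proof.* Let $r$ be the largest number of parts of a composition $\kappa$ with $c_\kappa\ne0$. Fix vectors $b,\theta$ of $r$ positive integers. For $m\ge2$, let $y$ consist of $m\theta_1$ copies of $b_1$, followed by $m\theta_2$ copies of $b_2$, and so on.

As $m\to\infty$, compositions with fewer than $r$ parts contribute $O(m^{r-1})$ to $p_c(y)$. The number of $r$-element index sets with $j_l$ members in block $l$, for $l=1,\dots,r$, is $\prod_l\binom{m\theta_l}{j_l}$. Hence
$$p_c(y)=m^rH(b,\theta)+O(m^{r-1})$$
for a polynomial $H$. The coefficient of $\theta_1\cdots\theta_r$ in $H$ is $\sum c_\kappa b_1^{\kappa_1}\cdots b_r^{\kappa_r}$, summed over compositions with $r$ parts. Thus $H$ is a nonzero polynomial, and we may choose $b,\theta$ with $H(b,\theta)\ne0$.

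Any given variable occurs in only $O(m^{r-1})$ monomials with nonzero coefficients. Therefore $p_c(y^{i,s})=m^rH(b,\theta)+O(m^{r-1})$, uniformly in $i$ and $s$. By homogeneity, $w:=y/\sum_iy_i$ has the required property for large $m$. $\square$

Ramsey's theorem removes the symmetry. It states that, given $r$, $M_0$ and a finite number of colors, every coloring of the $r$-element subsets of a large enough finite set is constant on the $r$-element subsets of some $M_0$-element set [GRS90]. We use it as in the construction of spreading models [BrS74].

**LEMMA 3.2.** *Fix $C_0>0$ and $q\ne0$. Let $\mathcal P_M$ be the set of homogeneous polynomials $p$ of degree $N$ on $\mathbb R^M$ such that $|p|\le C_0$ on $\Delta_M$ and $p(e_i)=q$ for all $i$. There are $M$ and $\delta>0$ such that every $p\in\mathcal P_M$ has $\operatorname{mar}(p,w)\ge2\delta$ for some $w\in\Delta_M'$.*

*Proof.* Each monomial involves at most $N$ variables. Restricting $p$ to these variables shows that all its coefficients lie in $[-C_1,C_1]$, where $C_1$ depends only on $N$ and $C_0$.

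The set $\mathcal C:=\{c:\max_\kappa|c_\kappa|\le C_1,\ c_{(N)}=q\}$ is compact and does not contain $0$. The margin $\operatorname{mar}(p_c,w)$ is continuous in $c$ and does not change when zeros are appended to $w$. By Lemma 3.1 and a finite covering, there are $M_0\ge N$ and $\delta>0$ such that each $c\in\mathcal C$ has $\operatorname{mar}(p_c,w)\ge3\delta$ for some $w\in\Delta'_{M_0}$.

Split $[-C_1,C_1]$ into finitely many intervals of length at most $\delta$. Given $p\in\mathcal P_M$ and $r\le N$, color each set $\{i_1<\dots<i_r\}$ by recording, for every $\kappa$ with $r$ parts, the interval containing the coefficient of $w_{i_1}^{\kappa_1}\cdots w_{i_r}^{\kappa_r}$. Apply Ramsey's theorem successively for $r=1,\dots,N$. If $M$ is large enough, independently of $p$, we obtain $M_0$ variables in which the coefficients of $p$ are within $\delta$ of those of some $p_c$ with $c\in\mathcal C$.

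The monomials of degree $N$ sum to at most 1 when $w\ge0$ and $\sum_iw_i\le1$. Hence the vector $w$ chosen for $c$, extended by zeros, has $\operatorname{mar}(p,w)\ge2\delta$. $\square$

Now fix a regular rule, with $u$ and $t$ as in Assumption 2.2, and put $\phi:=\langle u,\Phi\rangle$. We first replace functions of $z=\langle u,x\rangle$ by random landscapes, whose values at distinct points are independent.

Let $\mathcal M$ be the set of continuous, compactly supported probability densities on $\mathbb R$, and let $S_a\mu:=\mu(\cdot-a)$. A *field* is a family $\mu_z\in\mathcal M$, $z\in\mathbb R$, such that $\mu_z(v)$ is continuous in $(z,v)$ and periodic in $z$, and all supports lie in one bounded interval. Its *response* is

$$W(z):=\mathbb E\int_{\mathbb R^N}\phi(\omega,v)\prod_{j=1}^N\mu_{z+t_j}(v_j)\,dv. \tag{3.1}$$

We shall repeatedly use the following inequality for probability densities:

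$$\Big\|\bigotimes_j\mu_j-\bigotimes_j\mu_j'\Big\|_1\le\sum_j\|\mu_j-\mu_j'\|_1 . \tag{3.2}$$

Together with dominated convergence, it shows that $W$ is continuous. We call the field a *ratchet* if $W$ has no zero.

The next lemma is the heart of the proof. It uses Gallai's theorem [GRS90]: given a finite set $F\subset\mathbb Z^M$ and a finite number of colors, there is $R$ such that every coloring of $\{0,\dots,R\}^M$ has a monochromatic subset $a+dF$ with an integer $d\ge1$.

**LEMMA 3.3.** *Every regular sublinear rule has a ratchet.*

*Proof.* (i) For $\mu\in\mathcal M$, let
$$Q_0(\mu):=\mathbb E\int\phi(\omega,v)\prod_j\mu(v_j)\,dv,\qquad Q_1(\mu):=\mathbb E\int\phi(\omega,t+v)\prod_j\mu(v_j)\,dv .$$
If $Q_0(\mu)\ne0$ for some $\mu$, the constant field $\mu_z:=\mu$ is a ratchet. So assume $Q_0\equiv0$. Assumption 2.2(ii) then gives $|Q_1|\le C_0:=\mathbb EZ^2$ on $\mathcal M$.

By Assumption 2.2(iii) and dominated convergence, we have $q:=Q_1(\chi)\ne0$ for some $\chi\in\mathcal M$ supported in a small neighborhood of $0$ within $[-1,1]$. By Assumption 2.2(i), $Q_1(S_a\mu)=Q_1(\mu)$ for all $a$ and $\mu$.

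(ii) Take $M$ and $\delta$ from Lemma 3.2. Partition $\mathcal P_M$ into finitely many classes of diameter at most $\delta$ in the supremum norm on $\Delta_M$. Let $R$ be given by Gallai's theorem for this number of colors and
$$F:=\{0,\ e_1,\ e_1+e_2,\ \dots,\ e_1+\dots+e_M\}.$$

Let $A\ge1$ be a parameter; note that $M$, $\delta$ and $R$ do not depend on it. For $a\in\{0,\dots,R\}^M$, the formula
$$p_a(y):=Q_1\Big(\sum_ly_lS_{Aa_l}\chi\Big),\qquad y\in\Delta_M,$$
defines an element of $\mathcal P_M$. Color $a$ by the class of $p_a$. We obtain points $a^i=a^0+d(e_1+\dots+e_i)$, $i=0,\dots,M$, of one color, with $1\le d\le R$. Lemma 3.2, applied to $p_{a^0}$, yields a single $w\in\Delta_M'$ such that

$$\operatorname{mar}(p_{a^i},w)\ge\delta\quad\text{for }i=0,\dots,M. \tag{3.3}$$

(iii) For nonzero $y\ge0$, put $\nu(a,y):=\sum_ly_lS_{Aa_l}\chi/\sum_ly_l$. For $i=1,\dots,M$ in turn, follow $\nu(a^{i-1},w^{i,s})$ as $s$ goes from 0 to 1, and then $\nu(a^i,w^{i,s})$ as $s$ returns to 0. These $2M$ arcs join up, because $a^{i-1}$ and $a^i$ differ only in coordinate $i$, whose weight vanishes at $s=1$.

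The normalizing sums lie in $[1/2,1]$. Hence each arc is 2-Lipschitz in $s$ for the $L^1$ norm, and $|Q_1|\ge\delta$ along it by (3.3). Let $T:=dA$, and traverse each arc in time $T/(2M)$. This gives a path $\nu_z$, $0\le z\le T$, with $\nu_T=S_T\nu_0$. Extend it by $\nu_{z+T}:=S_T\nu_z$. Then for all real $z,z'$,

$$|Q_1(\nu_z)|\ge\delta,\qquad \|\nu_z-\nu_{z'}\|_1\le4M|z-z'|/A . \tag{3.4}$$

(iv) Set $\mu_z:=S_z\nu_{-z}$. This is a $T$-periodic field. Considering $-T\le z\le0$ shows that its supports lie in $[-RA-1,RA+1]$.

Replacing each $\mu_{z+t_j}$ in (3.1) by $S_{t_j}\mu_z$ turns $W(z)$ into $Q_1(\mu_z)=Q_1(\nu_{-z})$. Both densities are supported in $[-RA-Z,RA+Z]$, and their $L^1$ distance is at most $4MZ/A$ by (3.4). Thus (2.5) and (3.2) give
$$\sup_z|W(z)-Q_1(\nu_{-z})|\le\frac{4MN}{A}\,\mathbb E\big[Z^2\sigma(RA+Z)\big].$$
The right side tends to zero as $A\to\infty$, by sublinearity and dominated convergence. Once it is less than $\delta$, the field is a ratchet by (3.4). $\square$

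Next we realize a ratchet by an ordinary function. As in the theory of Young measures [You69], rapid oscillation takes the place of randomness. We write $h(z+t)$ for the vector with components $h(z+t_j)$.

**LEMMA 3.4.** *Suppose a regular rule has a ratchet. After possibly replacing $u$ by $-u$, there are constants $c,\lambda>0$, a periodic Lipschitz function $h:\mathbb R\to\mathbb R$ and a measurable function $\bar\phi$ with $\phi\le\bar\phi\le\phi+Z$ such that*

$$\bar\phi(\omega,v+b\mathbf 1)=\bar\phi(\omega,v),\qquad|\bar\phi(\omega,v)-\bar\phi(\omega,v')|\le\lambda Z|v-v'|_\infty \tag{3.5}$$

*for all $b,v,v'$, and*

$$\mathbb E\,\bar\phi(\omega,h(z+t))\le-3c\quad\text{for all }z\in\mathbb R. \tag{3.6}$$

*Proof.* (i) Replacing $u$ by $-u$ and $\mu_z$ by $\mu_{-z}$ turns $W(z)$ into $-W(-z)$. So we may assume $W<0$. For $\lambda\ge2$, let
$$\phi_\lambda(\omega,v):=\sup_{v'}\{\phi(\omega,v')-\lambda Z|v'-v|_\infty\}.$$
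This function satisfies (3.5). It is measurable by the measurable projection theorem, since $\Omega$ is complete. By Assumption 2.2(ii), $\phi\le\phi_\lambda\le\phi+Z$, and only points with $|v'-v|_\infty\le1/(\lambda-1)$ matter in the supremum. Hence $\phi_\lambda\downarrow\phi$ at the continuity points of $\phi(\omega,\cdot)$.

The responses $W_\lambda$ obtained by using $\phi_\lambda$ in (3.1) are continuous and periodic, and they decrease pointwise to $W$. By compactness, $W_\lambda<0$ everywhere for some $\lambda$. Set $\bar\phi:=\phi_\lambda$.

By (3.2), this strict inequality survives replacing $\mu_z$ by $\mu_{\theta z}$ for $\theta$ near 1. For $i\ne j$, the law of $t_i-t_j$ has countably many atoms, none at zero. We may therefore assume that the period $T$ satisfies

$$\mathbb P(t_i-t_j\in T\mathbb Z)=0\quad\text{for }i\ne j. \tag{3.7}$$

Choose $c>0$ with $W_\lambda\le-8c$.

(ii) Let the bounded interval $I$ contain the supports of the field, and choose $C_2$ with $|\bar\phi|\le C_2Z$ on $I^N$. Let $\pi_j$ be the density of $t_j$ modulo $T$. Choose $K$ so large that the event
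$$\Omega':=\{Z\le K,\ \pi_j(t_j\bmod T)\le K\text{ for all }j\}$$
satisfies $C_2\mathbb E[Z;\Omega\setminus\Omega']\le c$. For every Borel set $E\subset\mathbb R/T\mathbb Z$ and every $z$,

$$\mathbb P\big(\Omega'\cap\{z+t_j\bmod T\in E\text{ for some }j\}\big)\le NK\operatorname{length}(E). \tag{3.8}$$

For a Borel function $g:\mathbb R\to I$, put $D(g,z):=\mathbb E[\bar\phi(\omega,g(z+t));\Omega']$.

Divide $[0,T)$ into $m$ equal cells. Let $h_m$ be the $T$-periodic step function whose values $X_0,\dots,X_{m-1}$ on these cells are independent, $X_l$ having density $\mu_{lT/m}$. By (3.7), the probability that the $t_j$ are pairwise more than $T/m$ apart modulo $T$ tends to 1. For such $\omega$, the values $h_m(z+t_j)$ are independent, and their densities are within $o(1)$ of $\mu_{z+t_j}$ in $L^1$, uniformly in $z$ and $\omega$. Thus for large $m$, the mean of $D(h_m,z)$ over the $X_l$ is at most $-6c$ for every $z$.

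(iii) By (3.8), changing one $X_l$ changes $D(h_m,z)$ by at most $C_3/m$, where $C_3:=2C_2NK^2T$. The bounded differences inequality [McD89] shows that $D(h_m,z)>-5c$ has probability at most $\exp(-2c^2m/C_3^2)$. A period contains only $m^2$ points of the grid $(T/m^2)\mathbb Z$. So for large $m$ we can fix a realization with $D(h_m,z)\le-5c$ at all grid points.

Define $h$ by replacing $h_m$, on the initial subinterval of length $T/m^2$ of each cell, by linear interpolation from the preceding value. Then $h$ is periodic and Lipschitz. The modified subintervals have total length $T/m$ per period.

Given $z$, choose a grid point $z'$ with $0\le z-z'<T/m^2$. We have $h(z+t_j)=h_m(z'+t_j)$ unless $z+t_j$ lies in a modified subinterval. By (3.8), $D(h,z)\le-5c+C_3/m\le-4c$ for large $m$. Restoring $\Omega\setminus\Omega'$ costs at most $c$, which proves (3.6). $\square$

The function $h$ is only known to work at one scale, whereas $\alpha_k$ may tend to zero. We therefore shrink its oscillations along the line, and show that the iterates stay ahead of a moving barrier at which the two scales agree.

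**LEMMA 3.5.** *A regular rule that has a ratchet climbs.*

*Proof.* (i) Take $u,c,\lambda,h,\bar\phi$ from Lemma 3.4, and let $\epsilon:=\min\{1/2,\ c/(\lambda\mathbb EZ^2)\}$. By (3.5) and (3.6),

$$\mathbb E\,\bar\phi(\omega,h(z+t)+\epsilon t)\le-2c\quad\text{for all }z. \tag{3.9}$$

Let $\beta$ be the piecewise linear interpolant with $\beta(c\tau_k)=\alpha_k$ for all $k$, and $\beta=\alpha_1$ on $(-\infty,0]$. By (2.3), its slopes are bounded and tend to zero at $+\infty$. Put
$$\theta(z):=\int_0^z\frac{ds}{\beta(s)},\qquad g(z):=\epsilon z+\beta(z)\,h(\theta(z)).$$
Then $g'=\epsilon+\beta'h(\theta)+h'(\theta)$ almost everywhere, so $g$ is Lipschitz, say with constant $L-1$. Define
$$\Gamma:=(2+L)(\mathbb EZ^4)^{1/2},\qquad\Lambda:=1+(\Gamma+2)/c,\qquad\mathcal K:=\{x:|x|\le\Lambda\langle u,x\rangle\},$$
and

$$f(x):=g(\langle u,x\rangle)+\operatorname{dist}(x,\mathcal K). \tag{3.10}$$

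This function is $L$-Lipschitz. If $y$ is the projection of $x$ on $\mathcal K$, then
$$\epsilon\langle u,x\rangle+|x-y|\ge\epsilon|y|/\Lambda+|x-y|/2\ge\epsilon|x|/\Lambda .$$
Hence $f(x)\ge\epsilon|x|/\Lambda-\alpha_1\max|h|$. By (2.4), $\mathbb E|G|^2\le\Gamma^2$, so the mean $m_k(x):=\mathbb EG(x,\alpha_k,\omega)$ satisfies $|m_k(x)|\le\Gamma$.

(ii) Let $P$ be the orthogonal projection on $u^\perp$. We claim that there is $k_1$ such that, for $k\ge k_1$,

$$|\langle u,x\rangle-c\tau_k|\le2\alpha_k\ \text{ and }\ |Px|\le(\Gamma+1)\tau_k\quad\Longrightarrow\quad\langle u,m_k(x)\rangle\le-c. \tag{3.11}$$

Consider any points $\tilde x^k$ satisfying the two hypotheses, and let $z_k:=\langle u,\tilde x^k\rangle$. We have $\Lambda z_k-|\tilde x^k|\ge\tau_k-O(1)$. So for each fixed $\omega$, the points $\tilde x^k$ and $\tilde x^k+\alpha_kY_j$ eventually lie in $\mathcal K$.

Since the slopes of $\beta$ tend to zero, $\beta(z)/\alpha_k\to1$ uniformly for $|z-c\tau_k|\le(2+Z)\alpha_k$. Consequently $\theta(z_k+\alpha_kt_j)-\theta(z_k)\to t_j$, and
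$$\frac{f(\tilde x^k+\alpha_kY_j)-\epsilon z_k}{\alpha_k}-h\big(\theta(z_k)+t_j\big)-\epsilon t_j\to0 .$$
Once $\tilde x^k\in\mathcal K$, this difference is bounded by a constant times $Z$, because $h$ and the slopes of $\beta$ are bounded. Using $\phi\le\bar\phi$, (3.5), (3.9) and dominated convergence, we get $\limsup_k\langle u,m_k(\tilde x^k)\rangle\le-2c$. As the points were arbitrary, (3.11) follows.

(iii) Fix $\eta\in(0,1)$. The vectors $\xi^k:=G^k-m_k(x^k)$ are martingale differences with $\mathbb E|\xi^k|^2\le\Gamma^2$. Since $\sum_k\rho_k^2<\infty$, the series $r^k:=\sum_{i\ge k}\rho_i\xi^i$ converge almost surely. Choose $k_0$ with $4\Gamma^2\sum_{i\ge k_0}(\rho_i/\alpha_i)^2\le\eta/2$. By Doob's and Markov's inequalities, with probability at least $1-\eta$ we have both
$$\sup_{k\ge k_0}\Big|\sum_{i=k_0}^k\frac{\rho_i}{\alpha_i}\xi^i\Big|\le\frac12\qquad\text{and}\qquad|x^{k_0}-x^1|\le D_0:=\frac{2\Gamma\tau_{k_0}}{\eta}.$$
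Neither $k_0$ nor $D_0$ depends on $x^1$. We work on this event from now on.

Since $\alpha_k$ is nonincreasing, summation by parts gives $|r^k|\le\alpha_k$ for $k\ge k_0$. Thus the points $y^k:=x^k-r^k$ satisfy

$$y^{k+1}=y^k-\rho_km_k(x^k),\qquad|y^k-x^k|\le\alpha_k\qquad(k\ge k_0). \tag{3.12}$$

In particular, both $x^k$ and $y^k$ lie within $D_0+2\alpha_1+\Gamma\tau_k$ of $x^1$.

(iv) Choose $k_2\ge\max\{k_0,k_1\}$ such that $\tau_{k_2}\ge D_0+2\alpha_1+1$ and $(\Gamma+c)\rho_k\le\alpha_k$ for all $k\ge k_2$. Let $x^1\in B(\ell u,1)$ with $\ell\ge(c+\Gamma+1)\tau_{k_2}$. Then $|Px^k|\le(\Gamma+1)\tau_k$ for $k\ge k_2$, and $\langle u,y^{k_2}\rangle\ge c\tau_{k_2}$.

Suppose $k\ge k_2$ and $\langle u,y^k\rangle\ge c\tau_k$. If $\langle u,y^k\rangle\le c\tau_k+\alpha_k$, then (3.11) applies to $x^k$, and (3.12) gives
$$\langle u,y^{k+1}\rangle\ge c\tau_k+c\rho_k=c\tau_{k+1}.$$
Otherwise $\langle u,y^{k+1}\rangle\ge c\tau_k+\alpha_k-\Gamma\rho_k\ge c\tau_{k+1}$. By induction, $\langle u,y^k\rangle\ge c\tau_k$ for all $k\ge k_2$. Finally, (3.10) yields
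$$f(x^k)\ge\epsilon c\,\tau_k-\alpha_1(\epsilon+\max|h|)\quad\text{for all }k\ge k_2.\qquad\square$$

We can now state our main result.

**THEOREM 3.6.** *Every rule that satisfies Assumption 2.2 and the sublinearity condition (2.5) climbs. In particular, for all gains satisfying (2.3) there is a coercive Lipschitz function $f$ on which Algorithm 2.1, with exact $f$-values, gives $f(x^k)\to+\infty$ with probability arbitrarily close to 1, for all starting points in a suitable unit ball.*

*Proof.* Combine Lemmas 3.3 and 3.5. $\square$

Thus all the rules of Example 2.3 climb, whatever their sample size. For a clipped estimator one might hope to set the threshold from a known Lipschitz constant. For rules that ignore the units of $f$, such knowledge does not help.

**COROLLARY 3.7.** *Suppose a regular rule satisfies $\Phi(\omega,sv)=\Phi(\omega,v)$ for all $s>0$, as it does if it uses only comparisons of the sampled values. Then it climbs, and $f$ may be taken $L$-Lipschitz for any prescribed $L>0$.*

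*Proof.* Rescaling $v$ so that $|v|_\infty\le1$ gives $|\Phi(\omega,v)|\le3Z$, so Theorem 3.6 applies. Multiplying $f$ by a positive constant does not change the iterates. $\square$

## 4. Modifications.

We now examine what happens when the growth condition or the sampling assumption is relaxed.

### 4.1. Clamping the values.

We first record a convergence lemma. Its proof combines the standard supermartingale argument with the path-length argument of [Kiw10, proof of Theorem 3.8].

**LEMMA 4.1.** *Let $f$ be Lipschitz and bounded below, and let (2.3) hold with $\alpha_k\to0$. Suppose there are differentiable functions $U_\alpha$ and a constant $C$ such that $\nabla U_\alpha$ is $(C/\alpha)$-Lipschitz and*

$$|U_\alpha-f|\le C\alpha,\qquad|U_\alpha-U_{\alpha'}|\le C|\alpha-\alpha'|,\qquad\nabla U_\alpha(x)\in\bar\partial_{C\alpha}f(x). \tag{4.1}$$

*Let $x^{k+1}=x^k-\rho_kG^k$, where, given the past, $G^k$ has mean $g^k:=\nabla U_{\alpha_k}(x^k)$ and second moment at most a constant $s_k^2$. If $\sum_k\rho_k^2s_k^2/\alpha_k<\infty$, then with probability 1 the values $f(x^k)$ converge to a finite limit and every cluster point of $\{x^k\}$ is stationary.*

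*Proof.* The conditional mean of $U_{\alpha_{k+1}}(x^{k+1})$ is at most
$$U_{\alpha_k}(x^k)-\rho_k|g^k|^2+C\rho_k^2s_k^2/\alpha_k+C(\alpha_k-\alpha_{k+1}).$$
The last two terms are summable and the $U_{\alpha_k}$ are uniformly bounded below. By the Robbins–Siegmund theorem [RoS71], almost surely $U_{\alpha_k}(x^k)$ converges and $\sum_k\rho_k|g^k|^2<\infty$. Hence $f(x^k)$ converges.

The martingale $\sum_k\rho_k(G^k-g^k)$ also converges. Subtracting its tails as in (3.12) gives points $y^k$ with $y^k-x^k\to0$ and $y^{k+1}=y^k-\rho_kg^k$.

Suppose $\bar x$ is a nonstationary cluster point. By (4.1) and the upper semicontinuity of $\bar\partial f$, there is $\delta>0$ such that $|g^k|\ge\delta$ for all large $k$ in $J:=\{k:|y^k-\bar x|\le\delta\}$. Then $\sum_{k\in J}\rho_k$ and $\sum_{k\in J}|y^{k+1}-y^k|$ are finite. After a sufficiently late visit to $B(\bar x,\delta/2)$, the sequence $\{y^k\}$ therefore cannot leave $B(\bar x,\delta)$. So $J$ contains all large $k$, contradicting $\sum_k\rho_k=\infty$. $\square$

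One reason for bounding an estimate is protection against outliers. We show that such protection is compatible with convergence. Suppose each evaluation returns $f(y)+e$, where the errors $e$ are independent, identically distributed, and independent of the sampling. Exact values correspond to $e=0$.

Fix an integer $m\ge1$. Observe $2m$ pilot values at independent uniform points of $x+\alpha\mathbb B$, and let $a\le b$ be the two middle ones. Let $F^{i\pm}$ be the observations at Gupal's points $x+\alpha\zeta^{i\pm}$. Writing $[\,\cdot\,]_a^b$ for projection on $[a,b]$, set

$$G_i:=\frac{2m+1}{\alpha}\Big([F^{i+}]_a^b-[F^{i-}]_a^b\Big),\qquad i=1,\dots,n. \tag{4.2}$$

Medians of gradient estimates were used for convex problems with symmetric heavy-tailed noise in [Kor24]. In (4.2) the median acts on the values instead, so the mean direction remains a gradient.

**THEOREM 4.2.** *Let $f$ be Lipschitz and bounded below, and let (2.3) hold with $\alpha_k\to0$. Suppose that either*

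(i) *the values are exact, and Algorithm 2.1 uses (2.1) or (4.2); or*

(ii) *it uses (4.2), where $\mathbb E|e|^p<\infty$ for some $p>2/m$, and $\sum_k\rho_k^2/\alpha_k^3<\infty$.*

*Then with probability 1 the values $f(x^k)$ converge to a finite limit and every cluster point of $\{x^k\}$ is stationary. If $f$ is coercive, the iterates are almost surely bounded.*

*Proof.* Let $L$ be a Lipschitz constant of $f$, and consider (4.2). If either middle order statistic of $2m$ errors exceeds $r$ in absolute value, then at least $m$ of the errors do. This has probability $O(r^{-pm})$, so both order statistics are square integrable.

Order statistics are 1-Lipschitz in the maximum norm. Hence $b-a$ is at most $L\sqrt n\,\alpha$ plus the gap between the two middle pilot errors. Since $|G_i|\le(2m+1)(b-a)/\alpha$, we may take $s_k=O(1)$ in case (i) and $s_k=O(1/\alpha_k)$ in case (ii). In both cases $\sum_k\rho_k^2s_k^2/\alpha_k<\infty$.

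With independent errors $e_0,\dots,e_{2m}$, define the symmetric Lipschitz function
$$H(y_0,\dots,y_{2m}):=\mathbb E\operatorname{med}_l\{f(y_l)+e_l\}-\mathbb E\operatorname{med}_l\{e_l\}.$$
Let $H_\alpha$ be its Steklov average on $\mathbb R^{n(2m+1)}$, and put $U_\alpha(x):=H_\alpha(x,\dots,x)$. By symmetry, $\nabla U_\alpha(x)=(2m+1)\nabla_{y_0}H_\alpha(x,\dots,x)$. The median of $2m+1$ numbers is the projection of the first one on the interval between the two middle remaining ones. Gupal's formula for $H_\alpha$ therefore gives $\nabla U_\alpha(x)=\mathbb EG$. By (4.2), each component of this gradient is Lipschitz with constant $2(2m+1)L/\alpha$.

The median is monotone and commutes with the addition of constants. This gives the first two bounds in (4.1). For the third, fix $d\in\mathbb R^n$ and let $\varsigma:=\max\{\langle v,d\rangle:v\in\bar\partial_{\sqrt n\alpha}f(x)\}$. By Lebourg's mean value theorem [Cla83, Theorem 2.3.7], $f(y+sd)\le f(y)+s\varsigma$ for all $y\in x+\alpha\mathbb B$ and small $s>0$. Hence $U_\alpha(x+sd)\le U_\alpha(x)+s\varsigma$, and so $\langle\nabla U_\alpha(x),d\rangle\le\varsigma$. Since $\bar\partial_{\sqrt n\alpha}f(x)$ is compact and convex, it contains $\nabla U_\alpha(x)$.

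Lemma 4.1 now applies. For (2.1), use the same argument with $U_\alpha=f_\alpha$ and $|\gamma_i|\le L$. $\square$

For $n\ge2$ and exact values, both (2.1) and (4.2) are regular rules of linear growth. Thus the condition $\sigma(r)=o(r)$ in Theorem 3.6 cannot be weakened to $\sigma(r)=O(r)$.

### 4.2. Two-point rules of linear growth.

Linear growth alone does not ensure convergence. Consider the rule

$$G:=\psi\Big(\frac{f(x+\alpha Y)-f(x-\alpha Y)}{2\alpha}\Big)\,Y. \tag{4.3}$$

We assume that $\psi:\mathbb R\to\mathbb R$ is odd, nondecreasing, Lipschitz and positive on $(0,\infty)$, that $\mathbb E|Y|^4<\infty$, and that $t_1=\langle u,Y\rangle$ has a density for some unit vector $u$. Then the rule is regular. It compares two distributions of values through a skew-symmetric bilinear form, as in Fishburn's theory of nontransitive preferences [Fis82].

**THEOREM 4.3.** *Under these assumptions, (4.3) climbs whenever $\psi$ is not linear. If $\psi$ is linear and $Y$ is uniform on the unit sphere, then the conclusions of Theorem 4.2 hold for exact values, every Lipschitz $f$ bounded below, and all gains satisfying (2.3) with $\alpha_k\to0$.*

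*Proof.* Let $\psi$ be nonlinear. We first find $r\in\mathbb R$ and $s>0$ with

$$\psi(s)\big[\psi(r+s)+\psi(r-s)\big]-\psi(2s)\psi(r)\ne0. \tag{4.4}$$

If there were none, then for each $s>0$ we would have $\psi(r+s)-2\psi(r)+\psi(r-s)=c_s\psi(r)$ for all $r$, with a constant $c_s$. Sum this over $r=s,2s,\dots,js$. The left side telescopes and stays bounded, while the right side has absolute value at least $|c_s|\,j\psi(s)$. Hence $c_s=0$ for all $s$, which makes the continuous odd function $\psi$ linear, a contradiction.

For $\mu,\nu\in\mathcal M$, let $\mathcal J(\mu,\nu):=\iint\psi((a-b)/2)\,\mu(a)\nu(b)\,da\,db$, and extend this form bilinearly. Take $\chi_1,\dots,\chi_4\in\mathcal M$ concentrated near $2r,\ 2s,\ 0,\ -2s$, respectively. As their supports shrink, the Pfaffian of the skew-symmetric matrix $J:=(\mathcal J(\chi_i,\chi_j))$ tends to the number in (4.4). So we may assume that $J$ is nonsingular.

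The subspace $\{b\in\mathbb R^4:b^{\mathsf T}J\mathbf 1=0\}$ has dimension 3, whereas a subspace on which the form $J$ vanishes has dimension at most 2. It therefore contains vectors $b,\hat b$ with $\hat b^{\mathsf T}Jb=1$. For small $\delta>0$, the vector
$$w(z):=\mathbf 1+\delta(b\cos z+\hat b\sin z)$$
is positive, and $w'(z)^{\mathsf T}Jw(z)=\delta^2$. Put $\nu_z:=\sum_iw_i(z)\chi_i/\sum_iw_i(z)$. By skew symmetry,
$$\mathcal J(\partial_z\nu_z,\nu_z)=\delta^2\Big/\Big(\sum_iw_i(z)\Big)^2=:\varkappa(z)>0 .$$
By Taylor's formula, the field $\mu_z:=\nu_{\epsilon z}$ has response
$$W(z)=\mathbb E\big[t_1\,\mathcal J(\nu_{\epsilon z+\epsilon t_1},\nu_{\epsilon z-\epsilon t_1})\big]=2\epsilon\,\varkappa(\epsilon z)\,\mathbb Et_1^2+O(\epsilon^2),$$
uniformly in $z$. For small $\epsilon>0$ it is a ratchet, and Lemma 3.5 applies.

For the second assertion, we may rescale the step sizes and assume $\psi(s)=ns$. Then $|G|\le nL$ for a Lipschitz constant $L$ of $f$, and $\mathbb EG=\nabla U_\alpha(x)$, where $U_\alpha(x)$ is the average of $f$ over $B(x,\alpha)$ [FKM05]. By (4.3) this gradient is $(nL/\alpha)$-Lipschitz, and (4.1) follows as in the proof of Theorem 4.2. Apply Lemma 4.1. $\square$

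### 4.3. Fixed sample points.

The density requirement in Assumption 2.2(iii) cannot simply be deleted. For $n=1$, the bounded rule
$$G:=\operatorname{sign}\big(f(x+\alpha/2)-f(x-\alpha/2)\big)=\operatorname{sign}f_\alpha'(x)$$
satisfies all the other hypotheses of Theorem 3.6. If $f$ is $L$-Lipschitz, then $f_\alpha'$ is $(2L/\alpha)$-Lipschitz, and so
$$f_{\alpha_{k+1}}(x^{k+1})\le f_{\alpha_k}(x^k)+L\rho_k^2/\alpha_k+L(\alpha_k-\alpha_{k+1}).$$
Thus $\sup_kf(x^k)<\infty$, and the rule does not climb. We do not know whether, for $n\ge2$, a bounded rule that also evaluates $f$ at the current iterate can converge on all coercive Lipschitz functions.

## REFERENCES

[BrS74] A. Brunel and L. Sucheston, *On B-convex Banach spaces*, Math. Systems Theory, 7 (1974), pp. 294–299.

[Cla83] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[ENW95] Yu. M. Ermoliev, V. I. Norkin, and R. J.-B. Wets, *The minimization of semicontinuous functions: Mollifier subgradients*, SIAM J. Control Optim., 33 (1995), pp. 149–167.

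[Fis82] P. C. Fishburn, *Nontransitive measurable utility*, J. Math. Psych., 26 (1982), pp. 31–67.

[FKM05] A. D. Flaxman, A. T. Kalai, and H. B. McMahan, *Online convex optimization in the bandit setting: Gradient descent without a gradient*, in Proc. SODA, 2005, pp. 385–394.

[GRS90] R. L. Graham, B. L. Rothschild, and J. H. Spencer, *Ramsey Theory*, 2nd ed., Wiley, New York, 1990.

[Gup77] A. M. Gupal, *On a minimization method for almost-differentiable functions*, Cybernetics, 13 (1977), pp. 115–117.

[HLS15] E. Hazan, K. Y. Levy, and S. Shalev-Shwartz, *Beyond convexity: Stochastic quasi-convex optimization*, in Proc. NIPS, 2015.

[KHS23] A. Koloskova, H. Hendrikx, and S. U. Stich, *Revisiting gradient clipping: Stochastic bias and tight convergence guarantees*, in Proc. ICML, 2023.

[KiW52] J. Kiefer and J. Wolfowitz, *Stochastic estimation of the maximum of a regression function*, Ann. Math. Statist., 23 (1952), pp. 462–466.

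[Kiw10] K. C. Kiwiel, *A nonderivative version of the gradient sampling algorithm for nonsmooth nonconvex optimization*, SIAM J. Optim., 20 (2010), pp. 1983–1994; also Report RB/35/2009, Systems Research Institute, Warsaw.

[Kor24] N. Kornilov et al., *Median clipping for zeroth-order non-smooth convex optimization and multi-armed bandit problem with heavy-tailed symmetric noise*, arXiv:2402.02461, 2024.

[KoS24] G. Kornowski and O. Shamir, *An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization*, J. Mach. Learn. Res., 25 (2024).

[KRSJ19] S. P. Karimireddy, Q. Rebjock, S. U. Stich, and M. Jaggi, *Error feedback fixes SignSGD and other gradient compression schemes*, in Proc. ICML, 2019.

[LCCH19] S. Liu, P.-Y. Chen, X. Chen, and M. Hong, *signSGD via zeroth-order oracle*, in Proc. ICLR, 2019.

[LiL26] Z. Liu and L. Luo, *Zeroth-order nonconvex nonsmooth optimization with heavy-tailed noise*, arXiv:2605.24513, 2026.

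[LZJ22] T. Lin, Z. Zheng, and M. I. Jordan, *Gradient-free methods for deterministic and stochastic nonsmooth nonconvex optimization*, in Proc. NeurIPS, 2022.

[McD89] C. McDiarmid, *On the method of bounded differences*, in Surveys in Combinatorics, Cambridge University Press, 1989, pp. 148–188.

[MGR18] H. Mania, A. Guy, and B. Recht, *Simple random search of static linear policies is competitive for reinforcement learning*, in Proc. NeurIPS, 2018.

[OAAH17] Y. Ollivier, L. Arnold, A. Auger, and N. Hansen, *Information-geometric optimization algorithms: A unifying picture via invariance principles*, J. Mach. Learn. Res., 18 (2017), pp. 1–65.

[RoS71] H. Robbins and D. Siegmund, *A convergence theorem for non negative almost supermartingales and some applications*, in Optimizing Methods in Statistics, Academic Press, New York, 1971, pp. 233–257.

[SHC17] T. Salimans, J. Ho, X. Chen, S. Sidor, and I. Sutskever, *Evolution strategies as a scalable alternative to reinforcement learning*, arXiv:1703.03864, 2017.

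[She64] R. N. Shepard, *Circularity in judgments of relative pitch*, J. Acoust. Soc. Amer., 36 (1964), pp. 2346–2353.

[WAT17] G. Williams, A. Aldrich, and E. A. Theodorou, *Model predictive path integral control: From theory to parallel computation*, J. Guidance Control Dynam., 40 (2017), pp. 344–357.

[WSG14] D. Wierstra, T. Schaul, T. Glasmachers, Y. Sun, J. Peters, and J. Schmidhuber, *Natural evolution strategies*, J. Mach. Learn. Res., 15 (2014), pp. 949–980.

[You69] L. C. Young, *Lectures on the Calculus of Variations and Optimal Control Theory*, Saunders, Philadelphia, 1969.
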